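\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\En}{\mathcal E}
\newcommand{\KL}{\mathrm{KL}}

\title[Synchronization with delays of infinite mean]
{Synchronization of averaging networks with i.i.d.\ switching
and delays of infinite mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study linear averaging in a finite network whose weights and delays are
redrawn independently at each step from a fixed law with a strongly connected
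mean graph. Delays may have infinite mean, and self-links may be delayed or
absent. We assume that the algorithm mixes data of arbitrarily different ages,
as it does when the delays are unbounded and all agents have self-links with a
fixed delay. We prove that, whatever the tail of the delays, the network
synchronizes in probability from every bounded initial history if and only if
the delays satisfy a divisibility condition. It approaches a periodic trajectory
from every such history exactly when the mean delay is finite. For bounded
in-degrees, states with the same phase modulo the period agree asymptotically,
uniformly in the history, if and only if an entropy computed from the mean
coupling matrices vanishes. For i.i.d.\ link delays with a nonincreasing mass
function, this places the threshold for uniform synchronization at tails of
order $\log\log\log t/\log t$. In that model a tail $t^{-\alpha}$, $0<\alpha<1$,
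gives worst-case mean-square disagreement $t^{-\alpha}$ up to a logarithm. An
example shows that independence in time cannot be weakened to adaptedness.
\end{abstract}

\maketitle

\section{Introduction}

Repeated averaging is the standard way for a group of agents to agree on a value
using only local communication. The agents \emph{reach consensus} if their
states converge to a common constant, and they \emph{synchronize} if the
differences between their states tend to zero. For an undelayed iteration
$x^{t+1}=G(t)x^t$ with stochastic matrices, the two properties coincide
\cite{CS}. Lu, Atay and Jost \cite{LAJ} observed that delays separate them: if
the self-links are delayed, a randomly switching network can synchronize on a
periodic trajectory whose period is a greatest common divisor determined by the
delays.

This raises the question of how much delay synchronization can tolerate once it
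is no longer tied to consensus. We study it for the algorithm
\begin{equation}\label{model}
x_i^{t+1}=\sum_{\tau=0}^{\infty}\sum_{j=1}^m
G_{ij}^{\tau}(\sigma^{t+1})\,x_j^{t-\tau},
\qquad i\in V=\{1,\dots,m\},\quad t\ge0,
\end{equation}
where the $G^\tau$ are nonnegative matrices with a stochastic sum and
$\{\sigma^t\}$ is an i.i.d.\ process. This is the model of \cite{LAJ}, with
i.i.d.\ switching and without a bound on the delays. The initial \emph{history}
$\varphi=(x_j^s)_{j\in V,\,s\le0}$ is deterministic and bounded, and we normalize
it by $\|\varphi\|_\infty\le1$. The main special case is
\begin{equation}\label{link}
x_i^{t+1}=\sum_{j=1}^m G_{ij}(t)\,x_j^{t-\tau_{ij}^t},
\end{equation}
in which each link has one random delay.

\smallskip
\textbf{Related work.}
Consensus under bounded delays is treated in \cite{BT,PC}, under i.i.d.\
switching without delays in \cite{TJ}, and under random switching with bounded
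delays in \cite{LAJ}. Results for unbounded delays, such as \cite{LLC}, restrict
their growth, so that old data are eventually no longer used. Independent delays
of infinite mean violate this requirement: the initial history is read infinitely
often. For a scalar average with fixed deterministic weights, the behavior is
described by the renewal theorem \cite{EFP} and the Choquet--Deny theorem
\cite{CD}. Lepsveridze and Mossel \cite{LM} give a sharp convergence threshold
for deterministic time-varying weights that are spread over the whole past.

The closest random model is that of Hammond and Sheffield \cite{HS}, in which a
single agent copies its own state from a random earlier time; see also
\cite{BGKS}. For delay tails $t^{-\alpha}$, its ancestral lines merge almost
surely if $\alpha>1/2$ and may stay apart if $\alpha<1/2$. Our results show that
this obstruction to agreement disappears when copying is replaced by averaging.

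We use the entropy method of Kaimanovich and Vershik \cite{KV}, in the form
developed for stationary random environments in \cite{BC,BDKY,CL}. Those works
relate bounded harmonic functions to the entropy of the walk in a
\emph{realization} of the environment, and the sufficiency half of our entropy
criterion follows their argument. What is added here is an exact criterion in
terms of the \emph{mean} weights, whose Shannon entropy may be infinite; see
\cite{Kai} for a discussion of infinite entropy on groups. We also use the idea,
familiar from the random average process \cite{FF}, of expressing a variance
through the meetings of two walks.

\smallskip
\textbf{Statement of contributions.}
We assume that the mean graph is strongly connected and that the system is
\emph{dispersive}, meaning that a state can depend on initial values of
arbitrarily different ages. Let $P$ be the greatest common divisor of the sums
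of $\tau+1$ along cycles of the mean graph.

First, we show that $x^{t+P}-x^t\to0$ in probability for every delay law. The
network synchronizes in probability if and only if $P$ divides $\tau+1$ for every
possible delay $\tau$. It approaches a periodic trajectory from every history if
and only if the mean delay is finite.

Second, for bounded in-degrees, we prove that the asymptotic agreement of states
with the same phase modulo $P$ is uniform in the history if and only if a lower
entropy $\lambda$ of the delays vanishes. The necessity of this condition is the
hardest part of the paper. We also give a rate of convergence and a series test
for $\lambda=0$.

For a dispersive system \eqref{link} with at least two agents, whose link delays
are i.i.d.\ copies of a variable $\tau$ with a nonincreasing mass function and are
independent of the weights, the outcome is as follows
(Corollary~\ref{cor:link}).
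\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
Property & Holds exactly when\\ \hline
almost sure consensus from every history & $\E\tau<\infty$\\
synchronization in probability, uniformly &
$\sum_t t^{-1-c\PP\{\tau\ge t\}}/\log t=\infty$ for all $c>0$\\
synchronization in probability, each history & always
\end{tabular}
\end{center}
Unlike \cite{LAJ}, we assume i.i.d.\ switching and mostly use convergence in
probability. For infinite mean, Example~\ref{ex:adapted} shows that adaptedness is
not enough, and Corollary~\ref{cor:link} shows that almost sure synchronization
can fail.

Sec.~2 contains notation and known tools. The results are stated in Sec.~3,
applied in Sec.~4 and proved in Sec.~5. Sec.~6 concludes.

\section{Preliminaries}

For measures on a countable set, $\|\cdot\|$ is the $\ell^1$ norm. Constants $C$
may change from line to line. They depend on the law of the system, but not on
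$t$ or on the history. We write $a\asymp b$ if $a/b$ is bounded above and below by
positive constants. The following assumption holds throughout, except in
Example~\ref{ex:adapted}.

\smallskip
$\mathbf A$: The variables $\sigma^t$, $t\in\Z$, are i.i.d. The $G^\tau(\cdot)$ are
measurable nonnegative matrices, $G=\sum_\tau G^\tau$ is stochastic, and the graph
of $\E G$ is strongly connected.
\smallskip

Let $\pi>0$ be the stationary distribution of $\E G$. The tail and the truncated
mean of the delays are measured by
\[
g(t)=\max_i\sum_{\tau\ge t}\sum_j\E G^\tau_{ij},\qquad
M(t)=\sum_{s=0}^{t-1}g(s).
\]
Thus $1\le M(t)=o(t)$, and the mean delay is finite when $M(\infty)<\infty$.

\subsection{Probability theory}
Besides standard facts about martingales and Markov chains \cite{Dur}, we use the
following results.

\begin{lemma}\label{lem:known}\leavevmode
\begin{enumerate}[(i)]
\item \cite{CD} If the support of a probability $\nu$ generates $P\Z$, then every
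bounded solution of $h(t)=\sum_k\nu(k)h(t-k)$, $t\in\Z$, is $P$-periodic.
\item \cite{EFP} A possibly delayed renewal process on the integers whose
increments have infinite mean visits $t$ with probability tending to $0$ as
$t\to\infty$.
\item \textup{(Kingman \cite{Dur})} Let $(Y_k)$ be stationary and ergodic, and let
$a_{k,n}=a_{n-k}(Y_{k+1},\dots,Y_n)\ge0$ be integrable with
$a_{0,n}\le a_{0,k}+a_{k,n}$. Then $a_{0,n}/n\to\lim_n\E a_{0,n}/n$ almost surely.
\item \cite{KS} If $\sum_k\PP(A_k)=\infty$, then infinitely many $A_k$ occur with
probability at least
$\limsup_n(\sum_{k\le n}\PP(A_k))^2/\sum_{j,k\le n}\PP(A_j\cap A_k)$.
\end{enumerate}
\end{lemma}

Let $H$ denote Shannon entropy and $\KL$ relative entropy. For a finite mixture
$\nu=\sum_kp_k\nu_k$ of finitely supported probabilities, Pinsker's inequality
gives
\begin{equation}\label{mix}
H(\nu)-\sum_kp_kH(\nu_k)=\sum_kp_k\KL(\nu_k\,|\,\nu)
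\ge\frac12\sum_kp_k\|\nu_k-\nu\|^2 .
\end{equation}
Relative entropy does not increase when the same Markov kernel is applied to both
arguments \cite{CT}.

\subsection{Graphs, phases and backward walks}
A \emph{site} is a pair $z=(i,t)\in V\times\Z$. We write $t_z=t$, $x_z=x_i^t$ and
$z+s=(i,t+s)$. For $y=(j,t-\tau-1)$ put $p(z,y)=G^\tau_{ij}(\sigma^t)$, and put
$p(z,y)=0$ if $t_y\ge t_z$. The number $\tau+1$ is the \emph{lag} of this step.
Equation \eqref{model} says that $x_z=\sum_yp(z,y)x_y$ for $t_z\ge1$.

Given $\sigma=\{\sigma^t\}$, the \emph{walk} $X_0,X_1,\dots$ is the Markov chain
with kernel $p$. Its time decreases strictly, so every step uses a new variable
$\sigma^t$. After averaging over $\sigma$ it is therefore a Markov chain with the
shift-invariant kernel $\bar p=\E p$, called the \emph{mean walk}. We denote its
lags by $D_1,D_2,\dots$ and put $S_n=D_1+\dots+D_n$. Let $u(z,y)$ be the
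probability that the mean walk from $z$ visits $y$.

Let $\mu_z^b$ be the law, given $\sigma$, of the first site with time at most $b$
on the walk from $z$, and let $\mu_z=\mu_z^0$. Then
\begin{equation}\label{rep}
x_z=\sum_y\mu_z(y)\varphi(y),\qquad
\mu_z^{b'}=\sum_y\mu_z^b(y)\,\mu_y^{b'}\quad(b'\le b).
\end{equation}
By stationarity, lowering $b$ by $t$ is equivalent in law to shifting all sites
by $t$.

The \emph{period} $P$ is the greatest common divisor of the total lags of the
possible paths of the mean walk that return to their initial agent. By strong
connectivity, the paths from agent $1$ already have this divisor, and there are
$\theta_i\in\Z/P\Z$ such that $\theta_i-\theta_j\equiv\tau+1$ whenever
$\E G^\tau_{ij}>0$. The \emph{phase} of $(i,t)$ is $t-\theta_i\bmod P$. It is
constant along the walk.

The phase classes are the components of the undirected graph that joins $z$ and
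$y$ when $\bar p(z,y)>0$. Indeed, every site is connected to a site of agent $1$,
and $(1,t)$ is connected to $(1,t+P)$. All $\theta_i$ are equal if and only if
\begin{equation}\label{div}
P\text{ divides }\tau+1\text{ whenever }\E G^\tau\ne0 .
\end{equation}
In that case $P=\gcd\{\tau+1:\E G^\tau\ne0\}$.

\subsection{Synchronization and locking}
Define
\[
d_t=\max_{i,j}|x_i^t-x_j^t|,\qquad
\delta_t=\max_{(z,z')\in\Pi_t}|x_z-x_{z'}|,
\]
where $\Pi_t$ is the set of pairs of sites with the same phase and with times in
$[t-P,t]$. Let $d_t^*$ and $\delta_t^*$ be their suprema over all histories. By
\eqref{rep}, $\delta_t^*=\max_{\Pi_t}\|\mu_z-\mu_{z'}\|$, and similarly for $d_t^*$.

\begin{definition}
The system \emph{synchronizes} if $d_t\to0$ in probability for every history. It
\emph{locks} if $\delta_t\to0$ in probability for every history. It synchronizes
or locks \emph{uniformly} if $d_t^*\to0$ or $\delta^*_t\to0$, respectively, in
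probability.
\end{definition}

Locking means that $x_{z+t}-x_{z'+t}\to0$ for any two sites with the same phase.
It implies $x^{t+P}-x^t\to0$, and under \eqref{div} it implies synchronization,
since then $d_t\le\delta_t$. The uniform notions also cover histories that are
correlated with the switching. They correspond to weak ergodicity for products of
stochastic matrices.

\begin{definition}
The system is \emph{rigid} if there is $K$ such that, almost surely, no $\mu_z$
charges two sites whose times differ by more than $K$. Otherwise it is
\emph{dispersive}.
\end{definition}

Systems with bounded delays are rigid, and so are systems in which each agent
copies a single value. A system is dispersive if, for every $K$, some agent has
positive probability of averaging two values whose delays differ by more than $K$.

\section{Main results}

\subsection{Synchronization for arbitrary delay laws}

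\begin{theorem}\label{thm:lock}
Assume $\mathbf A$ and let the system be dispersive. Then it locks. More precisely,
$\sup_\varphi\E\delta_t^2\to0$, and for every history and every $t\ge1$,
\begin{equation}\label{cum}
\sum_{s=1}^t\E\delta_s^2\le C\,M(t).
\end{equation}
The system synchronizes if and only if \eqref{div} holds.
\end{theorem}

The proof is in Sec.~5.2. No moment of the delays and no lower bound on the
weights is required. The mean delay instead decides whether the common motion
settles down.

\begin{theorem}\label{thm:per}
Assume $\mathbf A$ and let the system be dispersive. If $M(\infty)<\infty$, then for
every history there is a random $P$-periodic sequence $\zeta$ such that
$x_i^t-\zeta(t-\theta_i)\to0$ almost surely for all $i$. If $M(\infty)=\infty$, then
there is a history for which $x^t$ does not approach any periodic trajectory,
random or not, even in probability.
\end{theorem}

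\subsection{Uniformity in the initial history}
We now add a bound on the in-degree. It holds for \eqref{link} with $R=m$.

\smallskip
$\mathbf B$: There is $R$ such that, for every $i$ and every value of $\sigma^t$, at
most $R$ of the numbers $G^\tau_{ij}(\sigma^t)$ are nonzero.
\smallskip

Start the mean walk from an agent with law $\pi$, and let $q_n(s)=\PP\{S_n=s\}$. The
\emph{lower entropy} of the delays is
\[
\lambda=\operatorname*{ess\,inf}\ \liminf_{n\to\infty}
\Big(-\frac1n\log q_n(S_n)\Big)\in[0,\infty].
\]
It depends only on the mean matrices $\E G^\tau$.

\begin{theorem}\label{thm:unif}
Assume $\mathbf A$ and $\mathbf B$ and let the system be dispersive. Then it locks
uniformly if and only if $\lambda=0$. Moreover, for $t\ge2$,
\begin{equation}\label{rate}
\E(\delta_t^*)^2\le C\,\frac{M(t)\log t}{t}.
\end{equation}
\end{theorem}

The proof is in Sec.~5.4. The deterministic system with weights $\E G^\tau$ always
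locks uniformly (Lemma~\ref{lem:mean}), so the failure for $\lambda>0$ is caused by
the switching. The next result makes the criterion explicit.

\begin{theorem}\label{thm:test}
Assume $\mathbf A$. We have $\lambda=0$ if $D_1$ has finite Shannon entropy, and also
if
\begin{equation}\label{test}
\sum_{t\ge2}\frac{1}{t^{1+c\,g(t)}\log t}=\infty\qquad\text{for every }c>0 .
\end{equation}
If $\max_{i,j}\E G^\tau_{ij}=O(\tau^{-\gamma})$ for some $\gamma>0$, then \eqref{test}
is also necessary for $\lambda=0$.
\end{theorem}

Comparison with $\sum_t 1/(t\log t\,(\log\log t)^a)$ shows that \eqref{test} holds if
$g(t)=o(\log\log\log t/\log t)$. It fails if
$g(t)\ge\varepsilon\log\log\log t/\log t$ for some $\varepsilon>0$ and all large $t$.

\subsection{Rigid systems and adapted delays}
For rigid systems the criterion is of a different kind. Here and below, two walks
are understood to be conditionally independent given $\sigma$. They \emph{meet} if
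they have a site in common.

\begin{proposition}\label{prop:rigid}
Assume $\mathbf A$ and let the system be rigid. The following are equivalent: it
locks; it locks uniformly; two walks from any two sites with the same phase meet
almost surely.
\end{proposition}

This includes the copying model of \cite{HS}. It also includes independent uniform
permutation matrices without delays, which have a positive mean matrix but never
synchronize for $m\ge2$. A criterion without self-links that involves only mean
matrices, such as \cite[Theorem~3.1]{LAJ}, therefore needs an additional
hypothesis. Dispersiveness plays that role here.

\begin{example}\label{ex:adapted}
Fix $0<\alpha<1$, and let $B^t$ be i.i.d.\ with $\PP\{B^t\ge k\}=k^{-\alpha}$ for
$k\ge1$. Consider
\[
x_i^{t+1}=\tfrac12\big(x_i^t+x_{3-i}^{t-\tau_i^t}\big),\qquad i=1,2,
\]
with $x_i^0=1$ and $x_i^s=0$ for $s<0$. We choose delays $\tau_i^t\le B^t$, depending
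only on $B^0,\dots,B^t$, for which $d_t$ does not tend to $0$ in probability.

A round starts at a deterministic time $t_0$ at which the agents agree. Mark time
$0$ as high and time $-1$ as low. For a fixed large $n_0$, choose $N\ge n_0$ with
$2^N>t_0$ and run stages $n=N,N-1,\dots,n_0$. Stage $n$ has $2^n$ steps and begins
with both marks at most $2^{n+1}$ steps old. In its first half, both agents read
the value at the high mark whenever $B^t\ge2^{n+2}$. Otherwise they use delay $0$,
which changes nothing. In the second half they do the same with the low mark.
After the stage, the ends of the two halves become the new marks.

Each reading halves the distance to the marked value. The number of readings in
each half is binomial with mean of order $2^{(1-\alpha)n}$. By Chebyshev's
inequality it is at least $n$, except with a probability that is summable in $n$,
and then the marked values change by at most $2^{-n}$. For large $n_0$, the final
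marked values are thus at least $3/4$ and at most $1/4$ with probability at least
$1/2$. In the next step, if $B^t\ge2^{n_0}$, agent $1$ reads the high mark and agent
$2$ the low mark; otherwise both use delay $0$. This gives
$\PP\{d_t\ge1/4\}\ge2^{-1-\alpha n_0}$ at a deterministic time $t>t_0$. One further
step with delay $0$ restores agreement, and the next round begins.
\end{example}

\section{Applications}

We first consider the self-link hypotheses of \cite{LAJ}. The period found there
for bounded delays remains valid for all unbounded delay laws.

\begin{corollary}
Assume $\mathbf A$. Suppose that $g(t)>0$ for all $t$, and that for some $\tau_0\ge0$
we have $G^{\tau_0}_{ii}>0$ almost surely for all $i$. Then the system is dispersive
and $P$ divides $\tau_0+1$. Suppose also that the links of the mean graph whose lag
is a multiple of $\tau_0+1$ form a strongly connected graph, which is automatic if
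$\tau_0=0$. Then the system synchronizes, and $x^{t+P}-x^t\to0$ in probability with
$P=\gcd\{\tau+1:\E G^\tau\ne0\}$.
\end{corollary}

\begin{proof}
For arbitrarily large $\tau$, with positive probability some $\mu_{(i,1)}$ charges
both time $-\tau_0$ and time $-\tau$. So the system is dispersive. A self-link is a
closed path of lag $\tau_0+1$, so $P$ divides $\tau_0+1$. Hence $\theta_i=\theta_j$
across every link whose lag is a multiple of $\tau_0+1$. The second hypothesis now
gives \eqref{div}, and Theorem~\ref{thm:lock} applies.
\end{proof}

Next we consider \eqref{link}, where self-links may be absent.

\begin{corollary}\label{cor:link}
Let $m\ge2$, and let $G(t)$ be i.i.d.\ stochastic matrices with a strongly connected
mean graph. Suppose that with positive probability some row has two positive
entries. Let $\tau_{ii}^t=\tau_0$ be fixed. Let $\tau_{ij}^t$, $i\ne j$, be i.i.d.\
copies of $\tau$, independent of the matrices, where $\PP\{\tau=k\}$ is positive and
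nonincreasing in $k\ge0$. Then the following hold for \eqref{link}.
\begin{enumerate}[(i)]
\item The system synchronizes, and
$\sup_\varphi\sum_{s=1}^t\E d_s^2\asymp\E\min(\tau,t)$.
\item If $\E\tau<\infty$, it reaches consensus almost surely from every history. If
$\E\tau=\infty$, there is a history for which $\limsup_td_t>0$ almost surely.
\item If $\PP\{\tau\ge t\}\asymp t^{-\alpha}$ with $0<\alpha<1$, then
$C^{-1}t^{-\alpha}\le\E(d_t^*)^2\le Ct^{-\alpha}\log t$ for $t\ge2$.
\item It synchronizes uniformly if and only if \eqref{test} holds with
$\PP\{\tau\ge t\}$ in place of $g(t)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The delays of two entries in one row can differ by an arbitrarily large amount, so
the system is dispersive. Choose $i\ne k$ and $\kappa>0$ with
$\PP\{G_{ik}\ge\kappa\}>0$. This link can have lag $1$ or $2$, so $P=1$. Also
$g(t)\asymp\PP\{\tau\ge t\}$. All upper bounds and convergence statements now follow
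from Theorems~\ref{thm:lock}--\ref{thm:test}.

For the lower bounds take the history $x_j^s=(-1)^s$. Condition on all variables
used to compute $x^{t+1}$ except $\tau_{ik}^t$. By monotonicity of the mass function,
the value that $i$ reads from $k$ equals each of $\pm1$ with probability at least
$\frac12\PP\{\tau>t\}$. The two resulting values of $x_i^{t+1}-x_k^{t+1}$ differ by
$2G_{ik}(t)$. Hence
\[
\PP\{d_{t+1}\ge\kappa\mid\sigma^1,\dots,\sigma^t\}
\ge\tfrac12\PP\{G_{ik}\ge\kappa\}\,\PP\{\tau>t\}.
\]
This proves the lower bounds in (i) and (iii). With the conditional Borel--Cantelli
lemma it completes (ii).

Finally, suppose the system synchronizes uniformly. Replace $\tau^t_{ik}$ by an
independent copy. This turns $\mu_{(i,t+1)}$ into a measure $\mu'$ and leaves
$\mu_{(k,t+1)}$ unchanged. Therefore
\[
\E G_{ik}\,\PP\{\tau=0\}\PP\{\tau=1\}\,\E\|\mu_{(k,t)}-\mu_{(k,t-1)}\|
\le\E\|\mu_{(i,t+1)}-\mu'\|\le2\,\E d^*_{t+1}\to0 .
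\]
So the system locks uniformly. Since $\PP\{\tau=n\}\le1/(n+1)$,
Theorems~\ref{thm:unif} and~\ref{thm:test} give \eqref{test}.
\end{proof}

\section{Proofs of the main results}

\subsection{Auxiliary lemmas}
The first lemma replaces the usual arguments based on self-links. It is the only
place where dispersiveness is used.

Call a family $(v_z)$ of random elements of the unit ball of $\mathbb R$ or $\ell^1$
\emph{causal} if each $v_z$ is a function of $(\sigma^s)_{s\le t_z}$. Both $(x_z)$ and
$(\mu_z)$ are causal. The \emph{energy} of the family at $z$ is
\[
\En(z)=\E\sum_yp(z,y)\|v_y-v_z\|^2\le4 .
\]

\begin{lemma}\label{lem:comp}
If the system is dispersive, there is $C$ such that, for every causal family and
every $t$,
\[
\E\max_{(z,z')\in\Pi_t}\|v_z-v_{z'}\|^2\le C\sum_{y:\,|t_y-t|\le C}\En(y).
\]
\end{lemma}

\begin{proof}
Write $z\sim z'$ if, for some $C$, the right-hand side bounds
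$\E\|v_{z+t}-v_{z'+t}\|^2$ for all $t$ and all causal families. This is a
shift-invariant equivalence relation. It suffices to show that $w\sim y$ whenever
$\bar p(w,y)>0$, since these pairs connect each phase class.

(a) \emph{If $z\sim z'$, $t_z>t_{z'}$ and $\bar p(z,y)>0$, then $y\sim z'$.} Indeed,
$p(z,y)$ is independent of $(v_y,v_{z'})$, so
\[
\bar p(z,y)\,\E\|v_y-v_{z'}\|^2=\E\big[p(z,y)\|v_y-v_{z'}\|^2\big]
\le2\En(z)+2\,\E\|v_z-v_{z'}\|^2 .
\]
The same holds after any shift.

(b) \emph{For every $K$ there are $z\sim z'$ with $t_z-t_{z'}>K$.} There are only
countably many finite paths. By dispersiveness we can therefore fix
$\varepsilon>0$ and two paths from a common site to sites $z,z'$ with the following
properties. We have $0\ge t_z>t_{z'}+K$, all other sites on the paths have positive
times, and the event $A$ that every step of the paths has weight at least
$\varepsilon$ has positive probability. The event $A$ depends only on
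$(\sigma^s)_{s\ge1}$, so it is independent of $(v_z,v_{z'})$. If the paths have $\ell$
steps $(w,y)$ in total, the Cauchy--Schwarz inequality gives
\[
\PP(A)\,\E\|v_z-v_{z'}\|^2\le\frac{\ell}{\varepsilon}\sum_{(w,y)}
\E\big[p(w,y)\|v_y-v_w\|^2\big]\le\frac\ell\varepsilon\sum_{(w,y)}\En(w).
\]
Again the same holds after any shift, which proves (b).

Choose $K$ such that the mean walk can pass from any agent to any other with total
lag at most $K$, and take $z,z'$ from (b). Given $j$, follow such a path from $z$ to a
site $w$ of agent $j$. All its sites are later than $z'$. Repeated use of (a) gives
$w\sim z'$, and then $y\sim z'$ for every $y$ with $\bar p(w,y)>0$. Thus $w\sim y$.
Since $j$ is arbitrary, shift invariance completes the proof.
\end{proof}

The second lemma is a version of a renewal estimate of Erickson \cite{Eri}. Put
\[
U_i(t)=\sum_{t_y\ge1}u((i,t),y),\qquad U_{ii}(t)=\sum_{s=1}^tu((i,t),(i,s)).
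\]

\begin{lemma}\label{lem:ren}
For $t\ge1$ we have $U_{ii}(t)\ge\pi_iU_i(t)\ge\pi_it/M(t)$ and $|U_i(t)-U_j(t)|\le C$.
\end{lemma}

\begin{proof}
We have $U_i(t)=\E N$, where $N=\min\{n:S_n\ge t\}$ for the mean walk from $(i,t)$.
Now $t\le\sum_{n\le N}\min(D_n,t)$, and $\min(D_n,t)$ has mean at most $M(t)$ given the
earlier steps. So $t\le M(t)U_i(t)$. Next, $N$ is at most the total number of steps
in those excursions from agent $i$ that start at positive times. An excursion has
$1/\pi_i$ steps on average, so $U_i(t)\le U_{ii}(t)/\pi_i$. Finally, $U_j$ is
nondecreasing. Hence $U_i(t)$ exceeds $U_j(t)$ by at most the mean number of steps
needed to reach agent $j$.
\end{proof}

By independence, $\bar x=\E x$ satisfies $\bar x_z=\sum_y\bar p(z,y)\bar x_y$ for
$t_z\ge1$.

\begin{lemma}\label{lem:mean}
If $z,z'$ have the same phase, then $\sup_\varphi|\bar x_{z+t}-\bar x_{z'+t}|\to0$ as
$t\to\infty$.
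\end{lemma}

\begin{proof}
Otherwise a pointwise limit of shifted solutions is a bounded function $h$ on
$V\times\Z$ with $h=\bar ph$ everywhere and $h(z)\ne h(z')$. Stopping the mean walk at
its first return to agent $1$ gives $h(1,t)=\sum_k\nu(k)h(1,t-k)$, where the support
of $\nu$ generates $P\Z$. By Lemma~\ref{lem:known}(i), $h(1,\cdot)$ is $P$-periodic.
Stopping at the first visit to agent $1$ then shows that $h$ depends only on the
phase, a contradiction.
\end{proof}

Lastly, we describe two walks by their \emph{pair chain}. At each step move the walk
whose time is later, or both if their times agree. Each step uses a new variable
$\sigma^t$. After averaging over $\sigma$, the two agents and the difference of the
times thus form a Markov chain on $V\times V\times\Z$. The common sites of the walks
correspond exactly to the visits of this chain to the diagonal states $(i,i,0)$.
Letting the walks move together after their first meeting gives a coupling, for
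each $\sigma$, of the two exit laws. Hence
\begin{equation}\label{couple}
\text{if the walks from $y,y'$ meet almost surely, then }
\E\|\mu_{y+t}-\mu_{y'+t}\|\to0 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:lock}}
Let $\En$ be the energy of $(x_z)$, and let $f(z)=\E x_z^2$. For $t_z\ge1$ we have
$\sum_y\bar p(z,y)f(y)=f(z)+\En(z)$. Iterating until the mean walk enters the history
gives
\[
\sum_{t_y\ge1}u(z,y)\En(y)\le1 .
\]
Sum this over $z=(i,1),\dots,(i,2t)$, keeping only $y=(i,s)$ with $s\le t$. We obtain
$U_{ii}(t)\sum_{s=1}^t\En(i,s)\le2t$. By Lemma~\ref{lem:ren},
$\sum_{s=1}^t\En(i,s)\le2M(t)/\pi_i$, and Lemma~\ref{lem:comp} gives \eqref{cum}.

To prove $\sup_\varphi\E\delta_t^2\to0$, note that $\E p(z,y)^2>0$ whenever
$\bar p(z,y)>0$. So the diagonal states of the pair chain communicate, and there are
two cases.

\emph{Case 1: the diagonal states are recurrent.} If $\E[p(z,y)p(z,y')]>0$, the state
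$(y,y')$ is accessible from the diagonal. Hence the walks from $y,y'$ meet almost
surely. For large $t$,
\[
\En(z+t)=\frac12\sum_{y,y'}\E[p(z,y)p(z,y')]\;\E|x_{y+t}-x_{y'+t}|^2 .
\]
By \eqref{rep}, \eqref{couple} and dominated convergence, this tends to $0$ uniformly
in $\varphi$. Lemma~\ref{lem:comp} gives the claim.

\emph{Case 2: the diagonal states are transient.} Let $\hat u(z,y)$ be the
probability, given $\sigma$, that the walk from $z$ visits $y$. The sum
$\sum_y\E\hat u(z,y)^2$ is the mean number of common sites of two walks from $z$, so
it is finite. For $t_y\ge1$ put $\xi(y)=\sum_wp(y,w)(\bar x_w-\bar x_y)$, and put
$\xi(y)=0$ otherwise. Summing the increments of $\bar x$ along the walk gives
\[
x_z-\bar x_z=\sum_y\hat u(z,y)\,\xi(y).
\]
The variable $\xi(y)$ has mean zero and depends only on $\sigma^{t_y}$, while
$\hat u(z,y)$ depends only on $(\sigma^s)_{s>t_y}$. Terms with different times are
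therefore orthogonal, and
\[
\E|x_{z+t}-\bar x_{z+t}|^2\le m\sum_y\E\hat u(z,y)^2\;\E\xi(y+t)^2 .
\]
Moreover $\E\xi(y+t)^2\le\sum_w\bar p(y,w)|\bar x_{w+t}-\bar x_{y+t}|^2\le4$. For fixed
$y$ this tends to $0$ uniformly in $\varphi$, by Lemma~\ref{lem:mean}. Dominated
convergence yields $\sup_\varphi\E|x_{z+t}-\bar x_{z+t}|^2\to0$, and a second use of
Lemma~\ref{lem:mean} gives the claim.

Under \eqref{div}, locking implies synchronization. If \eqref{div} fails, then
$\theta_i\ne\theta_j$ for some $i,j$. The indicator of one phase class solves
\eqref{model}, and it has $d_t=1$ for infinitely many $t$. \qed

\subsection{Proof of Theorem \ref{thm:per}}
Let $M(\infty)<\infty$. By \eqref{cum}, $\delta_t\to0$ almost surely. The weights
$w_j(k)=\sum_i\pi_i\sum_{\tau\ge k}\E G^\tau_{ij}$ are summable over $k\ge0$. For a
phase $r$ put
\[
\Lambda_t^r=\sum w_j(t-s)\,x_j^s,
\]
where the sum runs over the sites $(j,s)$ of phase $r$ with $s\le t$. Links preserve
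the phase, $w_j(0)=\pi_j$, and $w_j(k)=w_j(k+1)+\sum_i\pi_i\E G^k_{ij}$. Hence
$\Lambda^r_t$ is a bounded martingale. Taking $x\equiv1$ shows that its total weight
$\omega_r$ does not depend on $t$, and clearly $\omega_r>0$. Let
$\zeta(r)=\lim_t\Lambda_t^r/\omega_r$. Since $\delta_t\to0$ and the weights are
summable, $x_i^t-\Lambda_t^{t-\theta_i}/\omega_{t-\theta_i}\to0$ almost surely. This
proves the first assertion.

Let $M(\infty)=\infty$. Then some agent has infinite mean lag, so an excursion from
any agent has infinite mean total lag. By Lemma~\ref{lem:known}(ii),
$\E\mu_{(1,t)}(y)\le u((1,t),y)\to0$ for every $y$. The probability vectors
$\E\mu_{(1,n!)}$ therefore do not converge in $\ell^1$. By Schur's theorem, every
weakly Cauchy sequence in $\ell^1$ converges in norm. So $\E x_1^{n!}$ diverges for
some history. If $x^t$ approached a periodic trajectory in probability, the bounded
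sequence $x_1^{n!}$ would converge in probability, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:unif}}
In this subsection $\En$ is the energy of $(\mu_z)$.

\subsubsection*{The rate \eqref{rate}}
Put $F(z)=\E H(\mu_z)$ and, for $t_z\ge1$,
\[
I(z)=\E\sum_yp(z,y)\,\KL(\mu_y\,|\,\mu_z).
\]
By \eqref{mix} and independence, $F(z)=I(z)+\sum_y\bar p(z,y)F(y)$ and
$\En(z)\le2I(z)$. Since $F$ vanishes on the history,
\begin{equation}\label{green}
F(z)=\sum_{t_y\ge1}u(z,y)\,I(y).
\end{equation}
By $\mathbf B$, the measure $\mu_{(i,t)}$ charges at most $mRt$ sites, so
$F(i,t)\le\log(mRt)$. Increasing $t$ is equivalent to lowering the level $b$. By
\eqref{rep}, this applies one Markov kernel to all the measures involved, so $I(i,t)$
is nonincreasing in $t$. Thus \eqref{green} gives $U_{ii}(t)I(i,t)\le\log(mRt)$, and
by Lemma~\ref{lem:ren},
\[
\En(i,t)\le\frac{2M(t)\log(mRt)}{\pi_it}.
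\]
Lemma~\ref{lem:comp} yields \eqref{rate}.

\subsubsection*{Sufficiency of $\lambda=0$}
Start the walk at time $0$ from an agent with law $\pi$, independent of $\sigma$. Let
$Y_k$ consist of the agents of $X_{k-1}$ and $X_k$, the lag $D_k$, and the list of the
$\sigma^s$ with $t_{X_k}<s\le t_{X_{k-1}}$. Given $Y_1,\dots,Y_k$, the variables
$\sigma^s$ with $s\le t_{X_k}$ are still i.i.d. So the law of $Y_{k+1}$ depends only on
the agent of $X_k$. The agents form a stationary irreducible finite chain, and hence
$(Y_k)$ is stationary and ergodic.

The variables $a_{k,n}=-\log p^{n-k}(X_k,X_n)$ satisfy the hypotheses of
Lemma~\ref{lem:known}(iii), with $H_n:=\E a_{0,n}\le n\log R$. Thus
$a_{0,n}/n\to h:=\lim H_n/n$ almost surely. For $\varepsilon>0$, summing over the
possible values of $X_n$ gives
\[
\PP\big\{p^n(X_0,X_n)<e^{-\varepsilon n}q_n(S_n)\big\}\le me^{-\varepsilon n}.
\]
By the Borel--Cantelli lemma, $h\le\lambda=0$.

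Write $z_i=(i,0)$. By \eqref{mix}, independence and the stationarity of $\pi$,
\[
H_n-H_{n-1}\ge\frac12\sum_i\pi_i\,\E\sum_yp(z_i,y)\,
\|p^{n-1}(y,\cdot)-p^n(z_i,\cdot)\|^2 .
\]
For fixed $n$ and $\sigma$, only finitely many sites can be reached from $z_i$ within
$n$ steps. Once $b$ lies below all their times, the Markov property gives
$\|\mu_y^b-\mu_{z_i}^b\|\le\|p^{n-1}(y,\cdot)-p^n(z_i,\cdot)\|$ whenever $p(z_i,y)>0$.
Let $b\to-\infty$. The reverse Fatou lemma gives
\[
\limsup_{t\to\infty}\sum_i\pi_i\En(i,t)\le2(H_n-H_{n-1})\qquad\text{for all }n\ge1 .
\]
Averaging over $n$ bounds the left-hand side by $2h=0$. By Lemma~\ref{lem:comp}, the
system locks uniformly.

\subsubsection*{Necessity of $\lambda=0$}
\emph{Outline.} Uniform locking confines the walk, given $\sigma$, to a family of
paths with an arbitrarily small exponential growth rate. If $\lambda>0$, the mean walk
spreads fast enough to miss any independent family of this size. By exploring two
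such families together, we obtain two walks in the \emph{same} environment that
mostly use disjoint sets of times. This contradicts uniform locking.

Suppose that the system locks uniformly and that $\lambda>0$. Fix $0<c<\lambda$.

\emph{Step 1: the exit law has small entropy.} Since $\log a\le a-1$ and
$p(z,y)\mu_y\le\mu_z$, we have $p(z,y)\KL(\mu_y\,|\,\mu_z)\le\|\mu_y-\mu_z\|$. Hence
\[
I(z)\le\sum_y\E\big[\mathbf 1_{\{p(z,y)>0\}}\|\mu_y-\mu_z\|\big]\le2R .
\]
When $z$ and $y$ are shifted by $t\to\infty$, each term tends to $0$ by uniform
locking. It is dominated by $2\PP\{p(z,y)>0\}$, which is summable. So $I(i,t)\to0$. The
walk visits at most $K$ sites with times in $[1,K]$, so \eqref{green} gives
\[
F(i,L)\le2RK+U_i(L)\sup_{t_y>K}I(y)\qquad\text{for all }K,L\ge1 .
\]
By Lemma~\ref{lem:ren}, the $U_i(L)$ tend to infinity and differ by bounded amounts.
We can therefore fix $L$ such that, with $U=\min_iU_i(L)$ and $\beta=cU/4$,
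\[
F(i,L)\le\beta/2\qquad\text{for all }i .
\]

\emph{Step 2: heavy chains.} Let $W(y)=(t_y-L,t_y]$ be the \emph{window} of $y$, and let
$Q(y,\cdot)=\mu_y^{t_y-L}$. This measure depends only on $(\sigma^s)_{s\in W(y)}$ and
charges at most $mRL$ sites. Start the walk at a site $Z_0$ of agent $1$, put $N_0=0$,
and let $Z_k=X_{N_k}$ be its first site with time at most $t_{Z_{k-1}}-L$. Given
$\sigma$, the sequence $(Z_k)$ is a Markov chain with kernel $Q$.

Condition on the path up to $Z_{k-1}$ and on the $\sigma^s$ with $s>t_{Z_{k-1}}$, and let
$i$ be the agent of $Z_{k-1}$. Then $N_k-N_{k-1}\in[1,L]$ has mean $U_i(L)\ge U$. The
variable $-\log Q(Z_{k-1},Z_k)$ has mean $F(i,L)\le\beta/2$, and it exceeds $s$ with
probability at most $mRLe^{-s}$. By the strong law for martingale differences and the
definition of $\lambda$, almost surely for all large $k$,
\begin{equation}\label{typ}
\prod_{l=1}^kQ(Z_{l-1},Z_l)\ge e^{-\beta k},\qquad N_k\ge kU/2,\qquad
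q_{N_k}(S_{N_k})\le e^{-cN_k}.
\end{equation}

A \emph{chain} of length $k$ is a sequence of sites $(y_0,\dots,y_k)$, and its weight
is $\prod_lQ(y_{l-1},y_l)$. For $0<a\le1$, call it \emph{heavy} if, for each $l\le k$,
its initial segment of length $l$ has weight at least $ae^{-\beta l}$. The weights of
all chains of length $k$ from a given site sum to one, so at most $e^{\beta k}/a$ of
them are heavy.

Let $\Gamma$ be the event that $(Z_0,\dots,Z_k)$ is heavy for all $k$ and that the last
two inequalities of \eqref{typ} hold for all $k\ge k_0$. Choose $a$ small and $k_0$
large, so that $\PP(\Gamma)\ge0.9$. From agent $1$ we have
$\PP\{S_n=s\}\le q_n(s)/\pi_1$. Hence, for every deterministic finite $B\subset\Z$ and
every $k\ge k_0$,
\begin{equation}\label{miss}
\PP\{\Gamma,\ t_{Z_k}\in B\}\le\frac{|B|}{\pi_1}\sum_{n\ge kU/2}e^{-cn}
\le C_1|B|e^{-2\beta k},
\end{equation}
where $C_1$ does not depend on $k_0$. Increasing $k_0$ only enlarges $\Gamma$, so we may
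also assume
\begin{equation}\label{tail}
\sum_{k\ge k_0}C_1\,\frac{2L(k+1)e^{\beta k}}{a}\,e^{-2\beta k}\le0.05 .
\end{equation}

\emph{Step 3: joint exploration.} Let $z=(1,0)$ and $z'=(1,-T)$, where $T$ is a large
multiple of $P$. Given two environments $\sigma,\sigma'$, we grow one family of chains
from $z$ using $\sigma$ and another from $z'$ using $\sigma'$. The \emph{candidates} of
length $0$ are $(z)$ and $(z')$. For $k=0,1,\dots$ we do the following.
\begin{itemize}
\item A candidate of length $k$ is \emph{retained} if the time of its endpoint differs
by at least $L$ from the time of the endpoint of every candidate of length at most
$k$ in the other family.
\item Each family reads its own environment on the windows of the endpoints of its
retained chains of length $k$. The heavy one-step extensions of these chains are its
candidates of length $k+1$.
\end{itemize}
Let $\mathcal T$ and $\mathcal T'$ be the sets of all times read by the two families.
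They are disjoint. Indeed, given one retained chain from each family, the retention
rule for the longer one shows that their endpoints are at least $L$ apart in time.

It follows that the outcome of the exploration has the same law when $\sigma'=\sigma$
as when $\sigma'$ is an independent copy of $\sigma$. To see this, use induction on $k$.
The finitely many times to be read at stage $k$ are determined by the earlier stages.
A time that has been read before was read by the same family, and it returns the
recorded value in both cases. The remaining times are new and are distinct for the
two families. In both cases they return i.i.d.\ values independent of the earlier
stages.

Let $\eta$ be the decreasing limit, as $k\to\infty$, of the total weight of the retained
chains of length $k$ from $z$. Define $\eta'$ likewise for $z'$. Both are functions of
the outcome. Given the environments, $\eta$ is the probability that $(Z_0,\dots,Z_k)$ is
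retained for every $k$.

\emph{Step 4: independent environments.} Let $\sigma'$ be independent of $\sigma$. Each
root has finitely many heavy chains of length less than $k_0$, and their law relative
to the root does not depend on $T$. Fix $T$ so large that, with probability at least
$0.95$, the endpoints of these chains from $z$ are at least $L$ apart in time from
those from $z'$.

Let $B_k$ be the set of times at distance less than $L$ from the endpoint of some heavy
chain from $z'$ of length at most $k$. Then $|B_k|\le2L(k+1)e^{\beta k}/a$. The set $B_k$
depends only on $\sigma'$, so it is independent of $\sigma$ and of the walk from $z$. By
\eqref{miss} and \eqref{tail}, the probability that $\Gamma$ occurs and $t_{Z_k}\in B_k$
for some $k\ge k_0$ is at most $0.05$.

All candidates are heavy. On $\Gamma$, outside these two exceptional events, induction
therefore shows that $(Z_0,\dots,Z_k)$ is retained for every $k$. Thus $\E\eta\ge0.8$.
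Exchanging the roles of the roots gives $\E\eta'\ge0.8$.

\emph{Step 5: a common environment.} By Step 3, these two bounds also hold for
$\sigma'=\sigma$. Every site of the walk has its time in some $W(Z_k)$. So, given
$\sigma$, the walk from $z$ stays in $V\times\mathcal T$ with probability at least $\eta$,
and the walk from $z'$ stays in $V\times\mathcal T'$ with probability at least $\eta'$.
For every $b$,
\[
\mu_z^b(V\times\mathcal T)\ge\eta,\qquad\mu_{z'}^b(V\times\mathcal T)\le1-\eta' .
\]
Hence $\E\|\mu_z^b-\mu_{z'}^b\|\ge2(\E\eta+\E\eta'-1)\ge1.2$. Since $z$ and $z'$ have the
same phase, letting $b\to-\infty$ contradicts uniform locking. \qed

\subsection{Proof of Theorem \ref{thm:test}}
Suppose first that $H(D_1)<\infty$. Splitting the lags at $K$ gives
\[
H(S_n)\le\log(nK+1)+nH(D_1\mathbf 1_{\{D_1>K\}}).
\]
The last entropy tends to $0$ as $K\to\infty$. So $H(S_n)=o(n)$, and Fatou's lemma gives
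$\lambda=0$.

Now put $b_k=2^{2^k}$ and $\psi_k=2^kg(b_k)$. For $b_k\le t<b_{k+1}$ we have
$\psi_{k+1}/3\le g(t)\log t\le2\psi_k$, and the sum of $1/(t\log t)$ over this range tends
to $\log2$. Therefore \eqref{test} is equivalent to
\begin{equation}\label{dyadic}
\sum_ke^{-c\psi_k}=\infty\qquad\text{for every }c>0 .
\end{equation}

Assume \eqref{dyadic}. Given the earlier steps, $D_n>t$ has probability at most $g(t)$.
So we can couple the lags with i.i.d.\ variables $D_n^*\ge D_n$ such that
$\PP\{D_n^*>t\}=g(t)$. Fix an integer $K\ge1$, and let
\[
A_k=\{D_n^*\le b_k\text{ for all }n\le K2^k\},\qquad\PP(A_k)=e^{-r_k}.
\]
Consider only indices with $g(b_k)\le1/2$. Then $r_k\le2K\psi_k$, so
$\sum_k\PP(A_k)=\infty$. For $j<k$,
\[
\PP(A_j\cap A_k)=\PP(A_j)\,e^{-r_k(1-2^{j-k})}
\le\PP(A_j)\big(e\,\PP(A_k)+\exp(-2^{k-j-1})\big),
\]
as one sees by separating the cases $r_k\le2^{k-j}$ and $r_k>2^{k-j}$. By
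Lemma~\ref{lem:known}(iv), infinitely many $A_k$ occur with probability at least $1/e$.
On $A_k$ we have $S_n\le n2^{n/K}$ for $n=K2^k$. Also
$\PP\{q_n(S_n)<(nS_n)^{-2}\}\le2n^{-2}$, so almost surely $-\log q_n(S_n)\le2\log(nS_n)$
for all large $n$. Hence $\lambda\le(2\log2)/K$. Since $K$ is arbitrary, $\lambda=0$.

Assume now that \eqref{dyadic} fails. By strong connectivity there is $\kappa>0$ such
that, from any agent and for any $t$, one of the next $m$ lags exceeds $t$ with
probability at least $\kappa g(t)$. Thus
\[
\PP\{S_{mK2^k}\le b_k\}\le e^{-\kappa K\psi_k},
\]
which is summable for large $K$. By the Borel--Cantelli lemma and monotonicity, almost
surely $S_n\ge2^{n/(2mK)}$ for all large $n$.

Given the sequence of agents, the lags are independent. By the hypothesis on
$\E G^\tau$, each takes the value $d$ with conditional probability at most $Cd^{-\gamma}$.
If $S_n=s$, one of the $n$ lags is at least $s/n$. Conditioning on the other lags gives
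$q_n(s)\le Cn(s/n)^{-\gamma}$. Consequently $\lambda\ge\gamma\log2/(2mK)>0$. \qed

\subsection{Proof of Proposition \ref{prop:rigid}}
Almost sure meeting implies uniform locking by \eqref{couple}, and uniform locking
implies locking. Suppose that the system locks, and let $z,z'$ have the same phase.
Average $\E|x_{z+t}-x_{z'+t}|^2$ over histories of independent fair signs. By dominated
convergence, $\E\|\mu_{z+t}-\mu_{z'+t}\|_2^2\to0$. By rigidity each of these measures
charges at most $n_0=m(K+1)$ sites. So the convergence also holds in $\ell^1$, and
\[
\E\sum_y\mu_{z+t}(y)\mu_{z'+t}(y)\ge\frac1{n_0}-\E\|\mu_{z+t}-\mu_{z'+t}\|
\longrightarrow\frac1{n_0}.
\]
The left-hand side is at most the probability that the walks from $z,z'$ meet. Hence
this probability is at least $1/n_0$ for all pairs with the same phase. The pair chain
stays among such pairs, so L\'evy's zero--one law shows that the walks meet almost
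surely. \qed

\section{Conclusions}

For dispersive networks with i.i.d.\ switching and a strongly connected mean graph,
three features of the delays govern three different properties. Their arithmetic
decides synchronization in probability. Their mean decides whether every history
leads to a periodic trajectory. For bounded in-degrees, their lower entropy decides
whether locking is uniform in the history. The synchronization theorem fails for
general adapted delays. We have not treated Markovian switching, and we do not know
whether the logarithm in \eqref{rate} is needed for power-law tails.

\end{document}
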